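\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Computing the all-partitions test of independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{HHKBG} test independence by summing a score over all $m\times m$ partitions of the ranked sample, in $O(n^4)$ time. \cite{HH} computed the Bergsma--Dassios sign covariance, which uses only four quadrants, in $O(n^2)$, and asked how the two methods compare in power. We show that the statistics of all partition sizes can be computed together, to any polynomial accuracy, in $\tO(n^2)$ time. A single likelihood ratio statistic takes $\tO(n^2/m)$. For $m\ge3$ this exponent is optimal among combinatorial algorithms, under the standard clique conjecture. For $m=2$, or for Pearson's score, $\tO(n)$ suffices. We also show that the all-partitions test is Bahadur optimal against every alternative with continuous margins, whereas the efficiency of the sign covariance can be arbitrarily small.
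\end{abstract}

\section{Introduction}

Many rank tests of independence divide the plane into cells and compare the number of observations in each cell with its expectation. The statistic of \cite{Hoeffding48} and the sign covariance $t^*$ of \cite{BD} use four quadrants, and they are by now cheap. The cost of $t^*$ was reduced to $O(n^2\log n)$ by \cite{Weihs}, to $O(n^2)$ by \cite{HH}, and, without ties, to $O(n\log n)$ by \cite{EZL}.

\cite{HHKBG} use all partitions of every size. Their algorithm visits each of the $O(n^4)$ possible cells, and to our knowledge this bound has not been improved. For large samples \cite{Brill} change the statistic, allowing cuts only on a coarse grid. The note of \cite{HH} ends by asking how the power of $t^*$ compares with that of these finer partitions. Here we study what the finer partitions cost, and then what they gain.

Suppose for now that there are no ties, and let $(r_i,s_i)_{i=1}^n$ be the ranks. An $m\times l$ partition is a choice of integers $0=a_0<\dots<a_m=n$ and $0=b_0<\dots<b_l=n$. A cell $(a,a']\times(b,b']$ has width $w=a'-a$ and height $h=b'-b$, and we write $c$ for the number of observations in it. Its likelihood ratio score and its Pearson score are
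\begin{equation}\label{eq:scores}
c\log\frac{c}{wh/n}\qquad\text{and}\qquad\frac{(c-wh/n)^2}{wh/n}.
\end{equation}
The score of a partition is the sum of the scores of its cells. The statistic $S_{m\times l}$ is the average score of the $\binom{n-1}{m-1}\binom{n-1}{l-1}$ partitions. Up to normalization, this is the all derived partitions (ADP) statistic of the papers above.

To \emph{compute} a real number will mean to find it within $2^{-L}$, for a given $L$. The notation $\tO$ hides factors polynomial in $L$ and $\log n$, including the cost of arithmetic. All algorithms are deterministic.

\begin{theorem}\label{thm:alg}
\begin{enumerate}
\item[(a)] For either score, all the statistics $S_{m\times l}$, $2\le m,l\le n$, can be computed together in $\tO(n^2)$ time.
\item[(b)] For either score, a single $S_{m\times l}$ can be computed in $\tO(n^2/\max(m,l))$ time, and in $\tO(n)$ time if $\min(m,l)=2$.
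\item[(c)] For Pearson's score, each $S_{m\times l}$ can be computed in $\tO(1)$ time after $\tO(n)$ preprocessing.
\end{enumerate}
\end{theorem}

Part (a) is optimal up to the hidden factors, since it has $(n-1)^2$ outputs. The next result shows that one output is already hard.

\begin{theorem}\label{thm:lower}
Fix $0\le\mu<1$ and $1/(2-\mu)\le\gamma<1$. Let $l,m$ be efficiently computable functions of $n$ with $3\le l\le m=n^{\mu+o(1)}$. Suppose that, for every constant $C$, the likelihood ratio statistic $S_{m\times l}$ can be found within $n^{-C}$ in time $O((n^2/m)^\gamma)$. Then for infinitely many $K$, one can decide whether a graph on $V$ vertices has a $K$-clique in time $O(V^{\gamma K+5/(1-\mu)})$.
\end{theorem}

Cliques can be found in time $V^{\omega K/3+O(1)}$, where $\omega\ge2$ is the exponent of matrix multiplication \citep{NP}. It is conjectured that the factor $\omega/3$ cannot be lowered, and that combinatorial algorithms, which do not use fast matrix multiplication, cannot achieve any factor below $1$ \citep[see][]{ABV}. Our algorithms and our reduction are combinatorial in this sense. Under the second conjecture, the exponent in Theorem~\ref{thm:alg}(b) is therefore optimal among such algorithms for the likelihood ratio score. Under the first, no algorithm at all computes $S_{3\times3}$ in time $O(n^{2\omega/3-\varepsilon})$, although $S_{2\times2}$ takes nearly linear time. \cite{DG} proved a hardness result of a similar kind for counting patterns of four points.

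The logarithms in \eqref{eq:scores} can also be kept symbolic, at a higher cost.

\begin{theorem}\label{thm:exact}
Fix $m$ and $l$. Let $N_c$ be the number of cells with exactly $c$ observations, summed over all $m\times l$ partitions. The integers $N_0,\dots,N_n$ can be found exactly in $\tO(n^{5/2})$ time.
\end{theorem}

The test of \cite{HHKBG} rejects when the smallest of the $p$-values of $S_{m\times m}$, $2\le m\le m_n$, is small. Let $p_n$ be the exact $p$-value of this combined test with the likelihood ratio score, where $m_n\le n$ and $m_n\to\infty$.

\begin{theorem}\label{thm:power}
Let the sample be drawn from a distribution with continuous margins and mutual information $I\in[0,\infty]$. Then $-n^{-1}\log p_n\to I$ in probability, and no valid test has a larger rate. For the density $1+\theta\cos(k\pi x)\cos(k\pi y)$ on $[0,1]^2$, with $0<\theta\le1$ and an integer $k\ge2$, the rate of the test that rejects for large $t^*$ is at most $I/k^4$.
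\end{theorem}

This answers the question about power in the sense of Bahadur, where the alternative is fixed and the level tends to zero. For the power of $t^*$ against local alternatives see \cite{DDB} and \cite{SDH}.

\section{The algorithms}

Suppose that the score of a cell were $z^c$, and that its weight in the average were exponential in $h$. Both would then be products over the ranks that the cell covers, and a sum of such products is easy to update. We first describe the update, and then reduce the actual scores and weights to this form.

\begin{lemma}\label{lem:tree}
Let $f_i,d_i,g_i$, $0\le i\le N$, belong to a commutative ring. After $O(N)$ operations, the sum
\[
\sum_{b<b'}f_b\,g_{b'}\prod_{b<i<b'}d_i
\]
can be maintained with $O(\log N)$ operations for each change of an entry.
\end{lemma}

\begin{proof}
The sum is the upper right entry of
\[
\prod_{i=0}^N\begin{pmatrix}1&f_i&0\\0&d_i&g_i\\0&0&1\end{pmatrix}.
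\]
Put the factors at the leaves of a balanced binary tree, and store at each node the product of its children. After a change, recompute the nodes on one path.
\end{proof}

This is the sum-product version of the tree used by \cite{DGM} to find a rectangle of maximum weight.

\subsection{Reduction to exponential sums}

Let $\Lambda=\lceil C_0(L+\log n)\rceil$, where $C_0$ is a large constant.

\begin{definition}
An error is \textbf{negligible} if it is at most $n^{O(1)}e^{-\Lambda}$, with an exponent that does not depend on $C_0$. A \textbf{short sum} is a function $x\mapsto\sum_j\lambda_jz_j^x$ with $\tO(1)$ terms, with bases $z_j\in[0,1]$, and with $|\lambda_j|\le e^{O(\Lambda)}$. We set $0^0=1$.
\end{definition}

The approximation of the scores is standard \citep[see][]{BM}.

\begin{lemma}\label{lem:score}
Define $\log x$ and $1/x$ to be $0$ at $x=0$. On $\{0,\dots,n\}$, any fixed product of the functions $x$, $\log x$ and $1/x$ equals a short sum up to a negligible error. The sum can be found in $\tO(1)$ time.
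\end{lemma}

\begin{proof}
The three functions are bounded by $n$, so we may approximate them separately and multiply. For $x$ use $(1-e^{-tx})/t$ with $t=e^{-\Lambda}$. The error is at most $n^2t/2$.

For $1\le x\le n$, the numbers $\log x$ and $1/x$ are the integrals over $\mathbb R$ of
\[
F(u)=e^{-e^u}-e^{-xe^u}\qquad\text{and}\qquad F(u)=e^ue^{-xe^u}.
\]
When $|\mathrm{Im}\,u|\le1$ we have $\mathrm{Re}\,e^u\ge|e^u|/2$, and so $|F(u)|\le4ne^{-|\mathrm{Re}\,u|}$ in both cases.

We use Theorem 5.1 of \cite{TW}. Suppose that $F$ is analytic in the strip $|\mathrm{Im}\,u|<1$, tends to zero there uniformly, and satisfies $\int|F|\le B$ along every horizontal line. Then the trapezoidal rule with step $1/\Lambda$ has error at most $2B/(e^{2\pi\Lambda}-1)$. Here $B=8n$, and omitting the nodes with $|u|>\Lambda$ adds an error of at most $8ne^{-\Lambda}$. The remaining $2\Lambda^2+1$ nodes give a short sum in $x$. A multiple of $0^x$ corrects its value at $0$.
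\end{proof}

We turn to the weights. For integers $0\le x\le N-\kappa$, let
\[
\rho_{N,j,\kappa}(x)=\binom{N-\kappa-x}{j-\kappa}\Big/\binom Nj.
\]
This is the probability that a random $j$-subset of an $N$-set contains $\kappa$ given elements and avoids $x$ other given elements. To handle all partition sizes at once, we need bases that do not depend on $j$.

\begin{lemma}\label{lem:weight}
Fix $\kappa\le N\le n$. There is a set of $\tO(1)$ positive bases such that every $\rho_{N,j,\kappa}$, $0\le j\le N$, is within $2e^{-\Lambda}$ of a short sum with these bases. The coefficients for all $j$ can be found in $\tO(n)$ time.
\end{lemma}

\begin{proof}
For $j\le\kappa$ the function is constant. Otherwise it equals $\rho_{N,j,\kappa}(0)\,q(x)$, where
\[
q(x)=\prod_{i=\kappa}^{j-1}\Big(1-\frac{x}{N-i}\Big).
\]
It is enough to approximate $q$. Put $\sigma=\sum_{i=\kappa}^{j-1}1/(N-i)$, so that $1/n\le\sigma\le1+\log n$. At an integer $0\le x\le N-\kappa$, either a factor of $q$ vanishes or all the factors lie in $(0,1]$. Hence $0\le q(x)\le e^{-\sigma x}$.

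Let $\delta$ be the integer power of $2$ for which $\nu=\sigma/\delta$ lies in $[8\Lambda,16\Lambda)$. Substitute $u=1-e^{-\delta x}\in[0,1)$ and expand $q=\sum_rq_ru^r$. The Taylor coefficients of $q$ in $x$ are dominated in absolute value by those of $e^{\sigma x}$, and $x=-\log(1-u)/\delta$ has nonnegative coefficients in $u$. So the $|q_r|$ are dominated by the coefficients of $(1-u)^{-\nu}$, and
\[
\sum_r|q_r|2^{-r}\le2^{16\Lambda}.
\]
The truncation $Q(u)=\sum_{r\le18\Lambda}q_ru^r$ therefore satisfies
\[
|q-Q|\le e^{-\Lambda}\ \text{ for } u\le\tfrac14,\qquad |Q|\le2^{34\Lambda}\le e^{24\Lambda}\ \text{ for } u\le1.
\]

To control $Q$ for large $u$, we multiply it by the polynomial
\[
\chi(u)=\Pr\{\mathrm{Bin}(3200\Lambda,u)\le600\Lambda\}.
\]
By Hoeffding's inequality, $1-\chi\le e^{-25\Lambda}$ for $u\le1/8$, and $\chi\le e^{-25\Lambda}$ for $u\ge1/4$. At the integers $x$ with $u\ge1/8$ we also have $q\le(1-u)^\nu\le e^{-\Lambda}$. It follows that
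\begin{align*}
|q-Q\chi|&\le q(1-\chi)+|q-Q|\le2e^{-\Lambda}&&\text{if }u\le1/4,\\
|q-Q\chi|&\le q+|Q|\chi\le2e^{-\Lambda}&&\text{if }u>1/4.
\end{align*}

The function $Q\chi$ is a polynomial of degree $O(\Lambda)$ in $e^{-\delta x}$, with coefficients of size $e^{O(\Lambda)}$. As $j$ varies, $\delta$ takes $O(\log n)$ values, so $O(\Lambda\log n)$ bases serve all $j$. Finally, $Q$ depends only on $\delta$ and on the terms of $q(x)$ of degree at most $18\Lambda$. Increasing $j$ multiplies $q$ by one linear factor, so each $j$ takes $\tO(1)$ time.
\end{proof}

\subsection{The algorithm without ties}\label{sec:main}

We prove parts (a) and (b) of Theorem~\ref{thm:alg}. The \emph{type} of an interval $(a,a']$ is the number $\kappa\in\{0,1,2\}$ of its endpoints that lie in $\{1,\dots,n-1\}$. The interval is a part of a random partition into $m$ parts with probability
\[
P_m(a,a')=\rho_{n-1,m-1,\kappa}(a'-a-1).
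\]
Exchanging the order of summation, as \cite{HHKBG} do, gives
\begin{equation}\label{eq:cells}
S_{m\times l}=\sum_{a<a'}\sum_{b<b'}P_m(a,a')\,P_l(b,b')\cdot\text{score}\big((a,a']\times(b,b']\big).
\end{equation}

Each score in \eqref{eq:scores} is a linear combination of at most four products $\alpha(w)\beta(h)\varphi(c)$ of functions covered by Lemma~\ref{lem:score}. Consider one such product. Replace $\beta$, $\varphi$ and $P_l$ by their short sums. There are $O(n^4)$ terms and all factors are polynomially bounded, so the total error is negligible. The result is a linear combination of the quantities
\begin{equation}\label{eq:strips}
\sum_{a<a'}P_m(a,a')\,\alpha(w)\,H(a,a'),\qquad
H(a,a')=\sum_{(b,b']\text{ of type }\kappa}\xi^{h-1}\eta^hz^c.
\end{equation}
Here $(\kappa,\xi,\eta,z)$ ranges over a set of size $\tO(1)$ that depends on neither $m$ nor $l$. Only the coefficients of the combination depend on $l$.

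Fix $(\kappa,\xi,\eta,z)$. Let $c_i=1$ if the observation with second rank $i$ has its first rank in $(a,a']$, and let $c_i=0$ otherwise. We apply Lemma~\ref{lem:tree} with the following entries:
\begin{itemize}
\item $d_i=\xi\eta z^{c_i}$;
\item $f_i$ is the indicator of $i=0$, or the indicator of $i>0$;
\item $g_i$ is $\eta z^{c_i}$ times the indicator of $i=n$, or times the indicator of $i<n$.
\end{itemize}
The four choices separate the intervals $(b,b']$ by type, so four trees give $H(a,a')$.

For each $a$, let $a'$ run from $a+1$ to $n$, and then reset the changed entries. Each step changes a single $c_i$. Thus all the values $H(a,a')$ are obtained in $O(n^2\log n)$ operations.

The weight $P_m(a,a')$ depends only on $m$ and on the width and type of $(a,a']$. We therefore accumulate $\alpha(w)H(a,a')$ into $O(n)$ totals, one for each width and type. For each $m$, the weights follow from
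\[
\rho_{N,j,\kappa}(x+1)=\rho_{N,j,\kappa}(x)\,\frac{N-j-x}{N-\kappa-x},
\]
and \eqref{eq:strips} takes $O(n)$ further operations. Each pair $(m,l)$ then needs one linear combination of $\tO(1)$ terms.

It remains to account for rounding. The quantities \eqref{eq:strips} are formed by adding and multiplying nonnegative numbers, and every tree node is recomputed from its children. With a $B$-bit mantissa their relative error is at most $n^{O(1)}2^{-B}$. The final coefficients have size $e^{O(\Lambda)}$, so $\tO(1)$ bits make the rounding error negligible. A negligible error is less than $2^{-L}$ when $C_0$ is large. This proves (a). Apart from the output, the memory used is $\tO(n)$.

For (b), exchange the axes if necessary so that $m\ge l$. We have
\[
P_m(a,a')\le\Big(1-\frac{m-1}{n-1}\Big)^{w-1}\le e^{-(w-1)m/(2n)},
\]
so the intervals with $w>1+2\Lambda n/m$ contribute a negligible amount. Stopping each sweep at this width leaves $\tO(n^2/m)$ updates. If $\min(m,l)=2$, exchange the axes instead so that $m=2$. Then only intervals with $a=0$ or $a'=n$ have positive weight, and one sweep from each side covers them. \qed

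\subsection{The algorithm for Pearson's score}

We prove part (c). Writing $c^2$ as a sum over ordered pairs of observations gives
\begin{equation}\label{eq:pearson}
S_{m\times l}=n\sum_{i,j}K_m(r_i,r_j)K_l(s_i,s_j)-n,\qquad
K_m(r,r')=\sum_{\substack{a<\min(r,r')\\a'\ge\max(r,r')}}\frac{P_m(a,a')}{a'-a}.
\end{equation}
Split the last sum into four parts, according to whether $a=0$ and whether $a'=n$. In each part, Lemmas~\ref{lem:score} and~\ref{lem:weight} replace the summand by a combination of terms $\xi^{a'-a}$, with bases that do not depend on $m$. A zero base can be dropped because $a'>a$.

Since $\xi^{a'-a}=\xi^{-a}\xi^{a'}$, the sums over $a$ and $a'$ separate. So up to a negligible error, every $K_m$ is a linear combination of the same $\tO(1)$ kernels
\[
F(\min(r,r'))\,G(\max(r,r')).
\]
The functions $F$ and $G$ are nonnegative, and are tabulated by cumulative sums.

Put one such kernel $(F,G)$ in place of $K_m$ in \eqref{eq:pearson}, and another, $(F',G')$, in place of $K_l$. The terms with $i=j$ are added directly. A pair with $r_i<r_j$ contributes
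\[
\begin{cases}
F(r_i)F'(s_i)\cdot G(r_j)G'(s_j)&\text{if }s_i<s_j,\\
F(r_i)G'(s_i)\cdot G(r_j)F'(s_j)&\text{if }s_i>s_j.
\end{cases}
\]
The total is a weighted count of inversions and non-inversions, as in \cite{HS}. Process the observations in increasing order of $r$, and keep the left factors in two trees of partial sums indexed by $s$. Each observation needs one prefix sum, one suffix sum and two insertions. This takes $O(n\log n)$ floating point operations on nonnegative numbers, so rounding is controlled as before.

There are $\tO(1)$ pairs of kernels, and each $S_{m\times l}+n$ is a linear combination of their totals. \qed

\subsection{The algorithm for ties and for data derived partitions}

Theorem~\ref{thm:alg}(a) also holds for two variants of the statistic.

\paragraph{Ties.} Rank the $n_x$ distinct values of the first variable by $1,\dots,n_x$, and the $n_y$ distinct values of the second by $1,\dots,n_y$. Partitions cut between distinct values. The numbers $w$ and $h$ now count the observations in the column and in the row of a cell, and $P_l(b,b')=\rho_{n_y-1,l-1,\kappa}(b'-b-1)$.

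Let $h_i$ be the number of observations with second rank $i$, and let $c_i$ count those among them that lie in the current column. In Section~\ref{sec:main}, replace $\eta z^{c_i}$ by $\eta^{h_i}z^{c_i}$, and index the totals by $a'-a$ and the type. A sweep still makes $O(n)$ updates, so the bound is unchanged.

\paragraph{Data derived partitions.} In the DDP statistic of \cite{HHKBG}, for data without ties, one chooses $m-1$ observations and draws both lines through each of them. The other $n-m+1$ observations form the table to be scored.

A possible cell is an open rectangle $(a,a')\times(b,b')$ with endpoints in $\{0,\dots,n+1\}$. Now $w=a'-a-1$ and $h=b'-b-1$, and cells with $wh=0$ have score zero. Call an observation \emph{inner} if its first rank is in $(a,a')$, an \emph{edge} observation if that rank is $a$ or $a'$, and \emph{outer} otherwise.

The rectangle is a cell exactly when two conditions hold. The chosen set must contain the $\kappa\le4$ observations on its four bounding lines. It must also avoid the $w+h-c$ observations in its open column or open row. If these conditions are compatible, the probability is $\rho_{n,m-1,\kappa}(w+h-c)$. They are incompatible exactly when an inner observation has second rank $b$ or $b'$, or an edge observation has second rank in $(b,b')$.

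By Lemmas~\ref{lem:score} and~\ref{lem:weight}, it suffices to sum $\alpha(w)\xi^{w+h-c}\eta^hz^c$ over the compatible rectangles, separately for each $\kappa$. The factor $\alpha(w)\xi^w$ is constant within a column. For the rest use Lemma~\ref{lem:tree}, with $d_i$ equal to $\xi\eta$, $\eta z$ or $0$ according to whether the observation with second rank $i$ is outer, inner or an edge observation. Let each of $f$ and $g$ be one of two indicators: that of the outer positions, or that of the edge positions together with $0$ and $n+1$. Then $\kappa$ is the number of edge observations plus the number of times the first indicator is used. Each step of a sweep changes $O(1)$ entries, so the statistics for all $m$ take $\tO(n^2)$ time.

\subsection{An exact algorithm}

We prove Theorem~\ref{thm:exact}. Following \cite{HH}, tabulate
\[
A(a,b)=|\{i:r_i\le a,\ s_i\le b\}|
\]
in $O(n^2)$ operations. We need the polynomial $\sum_cN_cz^c$. Its constant term follows from the others, because the total number of cells is known. An interval of type $2$ and width $w$ occurs in $\binom{n-2-w}{m-3}$ partitions of its axis. This is a polynomial of bounded degree in the endpoints, and we treat each of its monomials separately.

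Let $M=\lceil\sqrt n\rceil$. Divide $\{1,\dots,n-1\}$ into at most $M$ groups of at most $M$ consecutive integers. Call an interval \emph{regular} if its endpoints lie in two different groups. There are $O(n^{3/2})$ other intervals.

\paragraph{Cells with an irregular side.} Fix an irregular column $(a,a']$, and let $C(b)=A(a',b)-A(a,b)$. This function increases by $0$ or $1$ at each step. Let $J$ be a set of consecutive integers. For $c\ge1$, the total weight $b^pb'^q$ of the pairs $b<b'$ in $J$ with count $c$ is the coefficient of $z^c$ in
\[
\Big(\sum_{b\in J}b^pz^{-C(b)}\Big)\Big(\sum_{b'\in J}b'^qz^{C(b')}\Big).
\]
This product takes $\tO(|J|)$ time.

Taking $J=\{1,\dots,n-1\}$ handles the rows of type $2$, and the $O(n)$ other rows are listed directly. To keep only the regular rows, subtract from the first result the results for the single groups. In either case a column takes $\tO(n)$ time. We use the first version for the irregular columns, and the second, with the axes exchanged, for the irregular rows. This counts every cell with an irregular side once, in $\tO(n^{5/2})$ time.

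\paragraph{Regular cells.} Fix the groups $I<I'$ and $J<J'$ that contain $a,a',b,b'$. The counts of these cells vary by at most $4M$. Their contribution is thus a known power of $z$ times a polynomial of degree at most $8M$, with integer coefficients of size $n^{O(1)}$. We evaluate it at $z=1,\dots,8M+1$, modulo a bounded number of primes that exceed $8M+1$ and have size $O(M)$. Fast interpolation and the Chinese remainder theorem then recover it in $\tO(M)$ time. There are $O(n^2)$ quadruples of groups. So it suffices to evaluate all their polynomials at one value of $z$ in $\tO(n^2)$ time.

Let $a_0$ and $b_0$ be the first elements of $I$ and $J$. For $a\in I$ and $b\in J$,
\[
A(a,b)=A(a,b_0)+A(a_0,b)-A(a_0,b_0)+B_{IJ}(a,b),
\]
where $B_{IJ}(a,b)$ counts the observations in $(a_0,a]\times(b_0,b]$. Applying this at the four corners gives
\begin{align*}
c={}&\text{const}+F_1(a)+F_2(b)+F_3(a')+F_4(b')\\
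&+B_{IJ}(a,b)-B_{I'J}(a',b)+B_{I'J'}(a',b')-B_{IJ'}(a,b').
\end{align*}
Each function $F_i$ is determined by three of the groups. For example, $F_1$ is determined by $I,J,J'$. Hence the cumulative sums of $a^pz^{F_1(a)}$, and their three analogues, can be tabulated for all quadruples in $\tO(M^4)$ time.

Let $n_{IJ}$ be the number of observations in $I\times J$. The group $I$ splits into at most $1+n_{IJ}+n_{IJ'}$ intervals, on each of which $B_{IJ}$ and $B_{IJ'}$ do not depend on $a$. The sum of $a^pz^{F_1(a)}$ over such an interval is read from the table. Split the other three groups in the same way. The value that we need is now, up to a known factor, the trace of a cyclic product. The product has four diagonal matrices, which hold these sums, and four matrices with entries $z^{\pm B}$. All the matrices are indexed by the intervals.

Let $n_1$ be the largest of $n_{IJ},n_{I'J},n_{I'J'},n_{IJ'}$. A matrix $z^{\pm B}$ can be applied to a vector in $\tO(1+n_1)$ time. Indeed, as we sweep through its rows, each observation multiplies a final segment of the row by $z^{\pm1}$. This is one update in Lemma~\ref{lem:tree}, with the vector stored in $g$ and with $f$ the indicator of $0$.

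Choose a side of the cell that does not touch the corner attaining $n_1$, and let $n_2,n_3$ be the numbers at its two corners. Applying the cyclic product to the basis vectors of that side gives the trace in time
\[
\tO\big((1+n_1)(1+n_2+n_3)\big).
\]
Every product in this bound involves two different corners. Summing over all quadruples of groups,
\[
\sum1\le M^4,\qquad\sum n_{IJ}\le nM^2,\qquad\sum n_{IJ}n_{I'J'}\le n^2,\qquad\sum n_{IJ}n_{IJ'}\le M^4,
\]
where the last inequality uses $\sum_Jn_{IJ}\le M$. The other choices of corners are symmetric. The total is $\tO(n^2)$, as required. \qed

\section{The lower bound}

We prove Theorem~\ref{thm:lower}. We encode a clique by the four sides of a rectangle, adapting a construction of \cite{BDT} for maximum weight rectangles. Our observations carry no weights and our statistic is an average, so the relevant rectangles must be isolated in another way. We do so by taking a finite difference over samples with identical margins.

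\subsection{Encoding a clique}

Fix $k\ge2$ and a graph on $V$ vertices. Let $u,u',v,v'$ be words of $k$ vertices each. They will stand for the left, right, bottom and top sides of a cell. For each $i=1,\dots,k$ we impose one condition at each corner:
\begin{itemize}
\item[SW:] $u_i=v_{k+1-i}$;
\item[NE:] $u'_i=v'_{k+1-i}$;
\item[NW:] $u_1,\dots,u_i,v'_1,\dots,v'_{k+1-i}$ form a $(k+1)$-clique;
\item[SE:] $u'_1,\dots,u'_i,v_1,\dots,v_{k+1-i}$ form a $(k+1)$-clique.
\end{itemize}

These $4k$ conditions can be satisfied if and only if the graph has a $2k$-clique. The first two families say that $v$ is $u$ reversed and that $u'$ is $v'$ reversed. The NW conditions make each of $u$ and $v'$ a clique, and join $u_p$ to $v'_q$ when $p+q\le k+1$. The SE conditions join $u_p=v_{k+1-p}$ to $v'_q=u'_{k+1-q}$ when $p+q\ge k+1$. So the letters of $u$ and $v'$ form a $2k$-clique. Conversely, any $2k$-clique, split into $u$ and $v'$, gives a solution.

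Take a square of side $2V^k$, which we call a \emph{block}. On each axis, label the unit intervals of each half by the $V^k$ words, in lexicographic order. Each condition then describes a subset of the corresponding quarter of the block. The condition depends only on $i$ leading letters of one word and $k+1-i$ leading letters of the other. The subset is therefore a union of at most $V^{k+1}$ boxes with disjoint interiors.

To obtain the dependence on $m$ we use many blocks. Set
\[
j=\Big\lfloor\frac{\mu(k+1)}{1-\mu}\Big\rfloor,\qquad K=2k+j,\qquad n=\big\lceil V^{(k+2)/(1-\mu)}\big\rceil.
\]
For each $j$-clique of the input graph, build a block for the subgraph induced by its common neighbours. When $j=0$ there is one block, for the whole graph. Place the blocks along the diagonal of the plane, with disjoint projections on both axes. The input graph has a $K$-clique if and only if the conditions can be satisfied in some block.

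Shrink every box by less than $1/4$ on each side, in such a way that no two box sides lie on a common line. For $\nu=1,\dots,4k$, let $U_\nu$ be the union of the open shrunken boxes of condition $\nu$, over all blocks.

\subsection{Isolating the clique}

For each $\epsilon\in\{0,1\}^{4k}$ we form a sample. A box $(x_1,x_2)\times(y_1,y_2)$ of condition $\nu$ contributes the two observations
\[
(x_1,y_2),\ (x_2,y_1)\quad\text{if }\epsilon_\nu=0,\qquad\qquad(x_1,y_1),\ (x_2,y_2)\quad\text{if }\epsilon_\nu=1.
\]
A block holds at most $B=8kV^{k+1}$ observations, and $V^jB\le n$ for large $V$. Complete each sample to size $n$ with the same points, placed on the diagonal beyond all blocks.

These samples have no ties, and they all have the same sets of coordinates. We may therefore represent each cut by the same real number in all of them. Let $S^\epsilon$ be the value of $S_{m\times l}$ on sample $\epsilon$, and put
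\[
\Delta=\sum_\epsilon(-1)^{\epsilon_1+\dots+\epsilon_{4k}}S^\epsilon.
\]

\begin{lemma}\label{lem:gap}
Let $V$ be large. If the graph has no $K$-clique then $\Delta=0$. Otherwise $\Delta\ge n^{-4k-4}$.
\end{lemma}

\begin{proof}
Let $\varphi(c)=c\log c$. The score of a partition is
\[
\sum_{\text{cells}}\varphi(c)-\sum_{\text{columns}}\varphi(w)-\sum_{\text{rows}}\varphi(h)+\varphi(n).
\]
Only the first sum depends on $\epsilon$. So in computing $\Delta$ from \eqref{eq:cells}, we may take $\varphi(c)$ as the score of a cell.

Switching a box from state $0$ to state $1$ adds one to the number of observations southwest of $(x,y)$ if $(x,y)$ is inside the box. Otherwise it leaves this number unchanged. The count of a cell with sides $x<x'$ and $y<y'$ is therefore $c^0+\sum_\nu\epsilon_\nu d_\nu$, where $c^0$ is its count for $\epsilon=0$ and
\[
d_\nu=1_{U_\nu}(x,y)+1_{U_\nu}(x',y')-1_{U_\nu}(x,y')-1_{U_\nu}(x',y).
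\]
If some $d_\nu$ is zero, the cell contributes nothing to $\Delta$.

Suppose that no $d_\nu$ is zero. Then each of the four kinds of quarter contains a corner of the cell, and hence exactly one corner. Corners that share a coordinate lie in the same block, so all four corners lie in one block. Since $x<x'$ and $y<y'$, each corner lies in the quarter of the same name. The words that label $x,x',y,y'$ thus satisfy all $4k$ conditions, and the graph has a $K$-clique. This proves the first assertion.

For such a cell, $2k$ of the $d_\nu$ equal $1$ and the other $2k$ equal $-1$. Replace $\epsilon_\nu$ by $1-\epsilon_\nu$ for the latter, which multiplies the alternating sum by $(-1)^{2k}=1$. The sum becomes the forward difference of $\varphi$ of order $4k$, over consecutive integers in $[0,n]$. By the mean value theorem for differences, for some $\zeta\in(0,n)$ it equals
\[
\varphi^{(4k)}(\zeta)=\frac{(4k-2)!}{\zeta^{4k-1}}\ge n^{-4k}.
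\]
In particular, no cell makes a negative contribution.

Now suppose that there is a $K$-clique. Choose a block and four words that satisfy its conditions, and put $x,x',y,y'$ at the midpoints of their unit intervals. The corners lie in the shrunken boxes, so no $d_\nu$ is zero. The column and the row of this cell have type $2$, and $1\le w,h\le B$. Since $n/m=V^{k+2+o(1)}$, we have $Bm/n\to0$. The probability of the column is at least
\[
\frac{(m-1)(m-2)}{(n-1)(n-2)}\Big(1-\frac{B(m-3)}{n-3}\Big)\ge n^{-2}.
\]
The same bound holds for the row, because $3\le l\le m$. This cell alone contributes at least $n^{-4k-4}$.
\end{proof}

The $2^{4k}$ samples can be built and ranked in $\tO(n)$ time. For large $V$, computing each $S^\epsilon$ within $n^{-4k-5}$ distinguishes the two cases of Lemma~\ref{lem:gap}. As $\gamma(2-\mu)\ge1$, the total time is $n^{\gamma(2-\mu)+o(1)}$. Finally,
\[
\frac{(k+2)(2-\mu)}{1-\mu}=2k+4+\frac{\mu(k+2)}{1-\mu}<K+\frac5{1-\mu},
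\]
so this time is $O(V^{\gamma K+5/(1-\mu)})$. Since $k$ is arbitrary, Theorem~\ref{thm:lower} follows. \qed

\section{Power}

We prove Theorem~\ref{thm:power}. Likelihood ratio tests on fixed or slowly refined partitions have long been known to attain optimal error exponents \citep{Hoeffding65,Tusnady}. We show that this property survives ranking, averaging over partitions and minimizing over $m$. We may assume that the margins are uniform.

\paragraph{An upper bound for every test.} This bound is classical \citep{Raghavachari}. Suppose that $I<\infty$, and let $Z_n$ be the log likelihood ratio of the sample against the uniform distribution on the square. Any valid $p$-value $p$ satisfies, for $\varepsilon>0$,
\begin{equation}\label{eq:stein}
\Pr\{p\le e^{-n(I+2\varepsilon)}\}\le\Pr\{Z_n>n(I+\varepsilon)\}+e^{-n\varepsilon}.
\end{equation}
The right side tends to zero by the law of large numbers.

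\paragraph{The all-partitions test.} Fix $m$ and an $m\times m$ partition, and let $T$ be its score. Under independence, a table $(c_{ij})$ has probability
\[
\frac{\prod_iw_i!\prod_jh_j!}{n!\prod_{i,j}c_{ij}!}\le(n+1)^{2m}e^{-T}.
\]
Here we used that a multinomial coefficient with $r$ parts and entropy $H$ lies between $(n+1)^{-r}e^{nH}$ and $e^{nH}$. There are at most $(n+1)^{m^2}$ tables, so the null expectation of $e^T$ is at most $(n+1)^{m^2+2m}$. By Jensen's inequality, the same bound holds for $e^{S_{m\times m}}$. Markov's inequality and a union bound over the partition sizes now give, once $m_n\ge m$,
\begin{equation}\label{eq:pvalue}
p_n\le n\,(n+1)^{m^2+2m}\,e^{-S_{m\times m}}.
\end{equation}

Under the alternative, $A(a,b)/n$ approximates the copula at $(a/n,b/n)$ uniformly, almost surely. The mutual information of an $m\times m$ table is a bounded continuous function of its entries. Hence $S_{m\times m}/n\to I_m$, where $I_m$ is the expected mutual information of the table formed by $m-1$ independent uniform cuts on each axis.

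Take the cuts for all $m$ from two fixed infinite sequences. The partitions are then nested, and almost surely they generate the Borel sets. Their mutual information therefore increases to $I$, and $I_m\uparrow I$ by monotone convergence. Together with \eqref{eq:stein} and \eqref{eq:pvalue}, this gives $-n^{-1}\log p_n\to I$.

The argument also applies to the values returned by our algorithm. They are functions of the ranks, so the test remains distribution-free, and their errors change \eqref{eq:pvalue} by a bounded factor.

\paragraph{The sign covariance.} The statistic $t^*$ is a U-statistic with a bounded kernel, so it converges to its population value $\tau^*$. Let $G_n(t)$ be the null probability that $t^*\ge t$.

Suppose that $\tau^*(P)<t<\tau^*(Q)$ for two distributions $P$ and $Q$. Under $Q$, the $p$-value is at most $G_n(t)$ with probability tending to one. By \eqref{eq:stein}, $G_n(t)\ge e^{-n(I(Q)+o(1))}$. Under $P$, the $p$-value is at least $G_n(t)$ with probability tending to one. So the rate of the test at $P$ is at most $I(Q)$.

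For an absolutely continuous distribution function $F$ with uniform margins,
\[
\tau^*=12\int(F-xy)^2\,dF+24\int(F-xy)^2\,dx\,dy
\]
\citep{Yanagimoto,DHS}. For the density in the theorem, $F-xy=\theta\sin(k\pi x)\sin(k\pi y)/(k\pi)^2$, which gives $\tau^*=9\theta^2/(k\pi)^4$. The mutual information is
\[
I(\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}\Big(\int_0^1\cos^{2j}(\pi x)\,dx\Big)^2,
\]
whatever the value of $k$. Take $Q$ from the same family, with frequency $1$, and let its amplitude decrease to $\theta/k^2$. The rate of the test is then at most $I(\theta/k^2)\le I(\theta)/k^4$. \qed

\section{Conclusion}

The statistics of all partition sizes can be computed in $\tO(n^2)$ time instead of $O(n^4)$. For the likelihood ratio score, the clique conjectures imply that the cost rises polynomially between $2\times2$ and $3\times3$ partitions. In return, the combined test has the best possible Bahadur rate at every alternative with continuous margins, which the sign covariance does not.

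We have not implemented the algorithms, and the constants and logarithmic factors in our approximations are large. The lower bound is conditional and concerns high accuracy, so it does not exclude fast rough estimates from sampled partitions. We do not know whether fast matrix multiplication gives a subquadratic algorithm for $S_{3\times3}$, or whether the exponent $5/2$ in Theorem~\ref{thm:exact} can be lowered.

\end{document}
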